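# Stabilization by Integer-Coefficient Controllers: Tight Bounds on the Worst-Case Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Lee, and Kim proved that every single-input single-output discrete-time linear plant is stabilized by a strictly proper controller whose denominator is an integer monic polynomial, a property needed in encrypted control. We determine, up to absolute constants, the order that such controllers require in the worst case. Over the plants of order $n$ whose monic denominator has coefficients of magnitude at most $H\ge1$, it is $\Theta(n^{3/2}+n\log H)$. The upper bound does not depend on the locations of the plant zeros, and it is achieved with all closed-loop poles in the disc of radius $2^{-1/(8n)}$. On an explicit family of plants, the earlier algorithm needs order $\Omega(n\sqrt H)$, whereas ours needs $O(n\log(nH))$. The upper bound on the order extends to stabilizable and detectable multivariable plants.

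## I. Introduction

We study how many states a stabilizing controller needs when its state matrix must consist of integers. Let a single-input single-output (SISO) discrete-time plant and a controller be written as

$$P(z)=\frac{N_p(z)}{D_p(z)},\qquad C(z)=\frac{N_c(z)}{D_c(z)}. \tag{1}$$

All polynomials are real, $D_p$ is monic of degree $n\ge1$, and $N_p$ is coprime to $D_p$ and has degree $m\le n$. The relative degree is $r:=n-m$. We call $C$ an *integer controller of order $\ell$* if $D_c$ is an integer monic polynomial of degree $\ell$ and $\deg N_c<\ell$. It *stabilizes* $P$ if the closed-loop poles, that is, the roots of

$$\chi(z):=D_p(z)D_c(z)-N_p(z)N_c(z), \tag{2}$$

lie in the open unit disc. This is the setting of [1, Problem 1].

The constraint comes from encrypted control [2]. Homomorphic cryptosystems compute over integers, so a controller state can be multiplied by a non-integer matrix only a limited number of times [3]. This can be circumvented by resetting the state [4] or by sending re-encrypted signals back to the controller [5]. Controllers that have integer coefficients from the outset are harder to design. They are stable only if all their poles are at the origin [6], and the designs based on algebraic integers in [7], [8] cover particular classes of plants.

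The existence question was settled by Lee, Lee, and Kim [1, Theorem 1]: every plant (1) is stabilized by an integer controller. Their algorithm adds $n$ states per iteration. Their bound on the number of iterations depends on an initial design, on a target integer vector, and on the conditioning of a resultant-type matrix along the segment between the two. It does not tell what order suffices for all plants of a given size, or what order is unavoidable. The order matters in practice, since every state component has to be stored in encrypted form or packed into a ciphertext [9].

This paper answers both questions. With $\lambda_1,\dots,\lambda_n$ denoting the plant poles, define the *entropy* of the plant by

$$h:=\sum_{i=1}^n\log\max\{1,|\lambda_i|\}. \tag{3}$$

Theorem 1 shows that every plant (1) has an integer controller of order at most

$$6n+8m(h+\log n)+c\,n\sqrt r, \tag{4}$$

with $c$ an absolute constant, that places all closed-loop poles in $|z|\le2^{-1/(8n)}$. Theorem 2 gives lower bounds valid for all stabilizing integer controllers. Together they show that the worst-case order is $\Theta(n^{3/2}+n\log H)$ when the coefficients of $D_p$ are bounded by $H$. Without the integer constraint, order $n$ always suffices. We also show that no tuning of the algorithm in [1] achieves (4), because on some plants its order is necessarily exponential in $h$.

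As an application, we stabilize every stabilizable and detectable multivariable plant by a controller of order $O(n^{3/2}+nh)$ that has an integer state matrix.

From [1] we take the idea of multiplying the closed-loop polynomial by stable factors until the controller denominator can be made integral. Our choice of factors and the form of our denominator are different. One rounding step uses known discrepancy results [10], [11], and the multivariable result uses the classical reduction to a single loop [13], [14].

Section II collects the tools and restates the problem as a congruence. Section III contains the construction, the lower bounds, and an example. Section IV treats multivariable plants, and Section V concludes.

*Notation:* We write $\log$ for the logarithm to base $2$ and $\ln$ for the natural one. The *height* of a polynomial is the largest magnitude of its coefficients, and $\deg0:=-\infty$. For a real polynomial $f$, let $\|f\|:=\max_{|w|=1}|f(w)|$, and let $\lceil f\rfloor$ be obtained by rounding each coefficient to a nearest integer. Congruences are taken over the reals. The constants $c,c_0,c_1,c_2$ and those implied by $O$, $\Omega$, and $\Theta$ are absolute. Throughout,

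$$R:=2^{1/(8n)},\qquad \mathbb D:=\{w\in\mathbb C:|w|<R\}.$$

## II. Preliminaries and Problem Formulation

### A. Preliminaries

We recall the classical reflection of roots across a circle, and the associated Mahler measure.

**Definition 1.** For a nonzero real polynomial $f(w)=f_*\prod_j(w-\omega_j)$, let

$$M(f):=|f_*|\prod_j\max\{R,|\omega_j|\},\qquad 
\hat f(w):=\prod_{|\omega_j|\ge R}\Big(1-\frac{w}{\omega_j}\Big)\prod_{|\omega_j|<R}\Big(1-\frac{\bar\omega_jw}{R^2}\Big).$$

The polynomial $\hat f$ is real, has no root in $\mathbb D$, and satisfies $\hat f(0)=1$ and $\deg\hat f\le\deg f$. The identity

$$R^2|1-\bar\omega w/R^2|^2-|w-\omega|^2=(R^2-|w|^2)(R^2-|\omega|^2)/R^2,$$

applied to each root with $|\omega_j|<R$, gives

$$|f(w)|\le M(f)\,|\hat f(w)|\qquad\forall w\in\mathbb D. \tag{5}$$

If $f=\sum_jf_jw^j$, then Landau's inequality for the polynomial $f(Rw)$ reads

$$M(f)\le\Big(\sum_jf_j^2R^{2j}\Big)^{1/2}. \tag{6}$$

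Landau's inequality for $D_p$ itself shows that, if $D_p$ has height at most $H$, then

$$h\le\log H+\tfrac12\log(n+1). \tag{7}$$

We also use two standard inequalities of Bernstein: if $\deg f\le J$, then $\|f'\|\le J\|f\|$, and $|f|\le R^J\|f\|$ on $\mathbb D$. Two further results are quoted from the literature.

**Fact 1** (Spencer [10]). There is a constant $c_0\ge1$ such that, for every $K\times K$ matrix $A$ with entries in $[-1,1]$, some $\sigma\in\{-1,1\}^K$ satisfies $\|A\sigma\|_\infty\le c_0\sqrt K$.

**Fact 2** (Ball [12]). If $x$ is uniformly distributed on $[-\frac12,\frac12]^n$ and $\xi$ is a Euclidean unit vector, then the density of $\xi^\top x$ is at most $\sqrt2$.

### B. Problem formulation

We work in the variable $w=1/z$. Let $\nu$ be the leading coefficient of $N_p$, and define polynomials $d$ and $v$ by

$$d(w):=w^nD_p(1/w),\qquad \nu w^rv(w):=w^nN_p(1/w).$$

Then $d(0)=v(0)=1$ and $\mu:=\deg v\le m$. The polynomials $d$ and $v$ are coprime, since the reciprocal of a common root would be a common root of $D_p$ and $N_p$. As $d=\prod_i(1-\lambda_iw)$, we have

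$$M(d)=\prod_i\max\{1,R|\lambda_i|\}\le R^n2^h. \tag{8}$$

**Problem 1.** Find real polynomials $a$ and $g$ with

$$ad\equiv g\pmod{w^{r+1}v} \tag{9}$$

that meet the following conditions:

- (S1) $a$ is an integer polynomial and $a(0)=1$.
- (S2) $g$ has no root in $\mathbb D$.

Given a solution, put $\ell:=\max\{\deg(ad),\deg g\}$ and

$$b:=\frac{ad-g}{\nu w^rv},\qquad D_c(z):=z^\ell a(1/z),\qquad N_c(z):=z^\ell b(1/z). \tag{10}$$

By (9), $b$ is a polynomial with $b(0)=0$ and $\deg b\le\ell$. Thus, by (S1), (10) is an integer controller of order $\ell$. Substitution into (2) gives $\chi(z)=z^{\ell+n}g(1/z)$, so (S2) places all closed-loop poles in $|z|\le1/R$. Our task is therefore to solve Problem 1 with polynomials of low degree.

## III. Main Result

We start from a polynomial $g_0$ with no root in $\mathbb D$, solve (9) over the reals, and round once. The rounding perturbs $g_0$. We make the perturbation smaller than $|g_0|$ on $\mathbb D$ by placing the rounded coefficients at high powers of $w$, and then replacing those powers by small polynomials that are congruent to them modulo $v$.

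### A. Proposed framework

Suppose that we are given integers $k,L\ge0$ and real polynomials $s$ and $g_0$ such that:

- (A1) $s\equiv w^L\pmod v$.
- (A2) $g_0(0)=1$, and the coefficients of $w,\dots,w^r$ in the power series $g_0/d$ are integers.

Let $a_0$ be the truncation of $g_0/d$ to degree at most $r$. Then $g_0-a_0d=w^{r+1}q$ for a polynomial $q$. Since $w^{kL}d$ is coprime to $v$, there is a unique real polynomial $t$ with

$$w^{kL}d\,t\equiv q\pmod v,\qquad\deg t<\mu, \tag{11}$$

where $t=0$ if $\mu=0$. With the rounding error $\varepsilon:=\lceil t\rfloor-t$, define

$$a:=a_0+w^{r+1+kL}\lceil t\rfloor,\qquad g:=g_0+w^{r+1}s^kd\,\varepsilon. \tag{12}$$

**Proposition 1.** Under (A1) and (A2), the polynomials (12) satisfy (9) and (S1), and

$$|g-g_0|\le\tfrac n2R^n\,|s^kd|\quad\text{on }\mathbb D. \tag{13}$$

*Proof.* Condition (S1) follows from (A2). Next,

$$ad-g=w^{r+1}\big[(w^{kL}d\,t-q)+(w^{kL}-s^k)\,d\,\varepsilon\big].$$

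Both terms in the bracket are divisible by $v$, by (11) and (A1), which proves (9). Finally, $w^{r+1}\varepsilon$ has degree at most $r+\mu\le n$ and has at most $n$ nonzero coefficients, each of magnitude at most $1/2$. This gives (13). ∎

### B. Solution to Problem 1

It remains to choose $s$ and $g_0$. The following lemma is the key step. It provides a small $s$ of degree $O(m)$ wherever the roots of $v$ lie, including multiple roots on the unit circle.

**Lemma 1.** There exist an integer $0\le L\le4m$ and a nonzero real polynomial $s$ of degree at most $4m$ such that (A1) holds and $M(s)\le2^{-1/2}$.

*Proof.* If $\mu=0$, take $L=0$ and $s=1/2$. Otherwise, consider the space of real polynomials of degree less than $4\mu$, with the Euclidean norm $|\cdot|_2$ for which the monomials $(w/R)^j$ are orthonormal. The multiples of $v$ form a subspace of codimension $\mu$. Let $\Pi$ be the orthogonal projection onto its orthogonal complement. Then

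$$\sum_{j=0}^{4\mu-1}\big|\Pi\,(w/R)^j\big|_2^2=\operatorname{tr}\Pi=\mu,$$

so $|\Pi\,(w/R)^L|_2\le1/2$ for some $L<4\mu$.

Let $s:=\Pi w^L$. Then $w^L-s$ is a multiple of $v$. Moreover, $s\ne0$, because a nonconstant $v$ with $v(0)=1$ does not divide $w^L$. By (6),

$$M(s)\le|s|_2\le R^L/2\le R^{4n}/2=2^{-1/2}.\qquad∎$$

In view of (5) and (13), the natural choice of $g_0$ is $\hat d\hat s^k$. It need not satisfy (A2), so we correct it by one more factor. The rounding lemma used for this purpose combines two known arguments: the application of Fact 1 to polynomials in [10], and the halving argument of [11].

**Lemma 2.** Let $J\ge1$ and $c_1:=10c_0$. For every real polynomial $x$ of degree less than $J$, there is an integer polynomial $p$ of degree less than $J$ with $\|x-p\|\le c_1\sqrt J$.

*Proof.* Let $S\subset\{0,\dots,J-1\}$. Form the matrix whose $16J$ rows are the real and imaginary parts of $(\zeta^j)_{j\in S}$, where $\zeta$ runs over the $8J$-th roots of unity, and pad it with zero columns to make it square. Fact 1 gives signs for which $f_S:=\sum_{j\in S}\sigma_jw^j$ satisfies $|f_S(\zeta)|\le4\sqrt2c_0\sqrt J$ at each of these roots. Every point of the unit circle is within arc length $\pi/(8J)$ of such a root. Since $\|f_S'\|\le J\|f_S\|$,

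$$\|f_S\|\le4\sqrt2c_0\sqrt J+\tfrac\pi8\|f_S\|,$$

and hence $\|f_S\|\le c_1\sqrt J$.

Let $\delta\le J/2$ be the supremum, over all $x$, of the distance from $x$ to the integer polynomials of degree less than $J$. Given $x$, choose such an integer polynomial $p_1$ with $\|2x-p_1\|\le\delta$, and let $S$ index its odd coefficients. Then $p:=(p_1-f_S)/2$ is an integer polynomial, and $\|x-p\|\le(\delta+c_1\sqrt J)/2$. Taking the supremum over $x$ gives $\delta\le c_1\sqrt J$. ∎

**Proposition 2.** Let $c_2:=18c_1$. For every real power series $y$ with $y(0)=1$, there is a real polynomial $\theta$ with $\theta(0)=1$ such that the coefficients of $w,\dots,w^r$ in $y\theta$ are integers and

$$\deg\theta\le c_2r^{3/2},\qquad|\theta|\ge2^{-c_2\sqrt r}\ \text{ on }\mathbb D. \tag{14}$$

*Proof.* For $r=0$, take $\theta=1$. Otherwise, set $y_1:=y$ and treat the powers of two $J=1,2,4,\ldots$ with $J\le r$ in turn.

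Suppose that $y_J(0)=1$ and that the truncation $p$ of $y_J$ to degree less than $J$ is an integer polynomial. With $J':=\min\{2J,r+1\}$, we can write

$$y_J\equiv p\,(1+w^Jx)\pmod{w^{J'}}$$

for a real polynomial $x$ of degree less than $J'-J$. By Lemma 2, there is a real $f$ of degree less than $J'-J$ such that $x+f$ is an integer polynomial and $\|f\|\le c_1\sqrt J$. As $\deg(w^Jf)\le r\le n$ and $R^n\le2$, we have $|w^Jf|\le2c_1\sqrt J$ on $\mathbb D$. Define

$$\kappa_J:=\lceil4c_1\sqrt J\rceil,\qquad\theta_J:=\Big(1+\frac{w^Jf}{\kappa_J}\Big)^{\kappa_J},\qquad y_{2J}:=y_J\theta_J.$$

Then $\deg\theta_J\le r\kappa_J$, and $|\theta_J|\ge2^{-\kappa_J}$ on $\mathbb D$. Since $\theta_J\equiv1+w^Jf\pmod{w^{2J}}$,

$$y_{2J}\equiv p\,\big(1+w^J(x+f)\big)\pmod{w^{J'}}.$$

Thus the coefficients of $y_{2J}$ below degree $J'$ are integers. This permits the next step, and $J'=r+1$ at the last step.

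Let $\theta:=\prod_J\theta_J$. Both bounds in (14) follow from

$$\sum_J\kappa_J\le5c_1\sum_J\sqrt J\le\frac{5c_1\sqrt r}{1-2^{-1/2}}\le c_2\sqrt r.\qquad∎$$

The bounds (14) do not depend on $y$. We may therefore fix $k$ before constructing $\theta$.

### C. Overall procedure and main theorem

**Algorithm 1** (input: $D_p$, $N_p$).

1. Compute $d$, $v$, $r$, and $h$. Set $k:=\lceil2(h+\log n+c_2\sqrt r)\rceil$.
2. Obtain $L$ and $s$ from Lemma 1.
3. Obtain $\theta$ from Proposition 2 with $y=\hat d\hat s^k/d$. Set $g_0:=\hat d\hat s^k\theta$.
4. Solve the linear congruence (11), and form $a$ and $g$ by (12).
5. Return the controller (10).

**Theorem 1.** For every plant (1), Algorithm 1 yields an integer controller that places all closed-loop poles in $|z|\le2^{-1/(8n)}$ and whose order satisfies

$$\ell\le6n+8m(h+\log n)+c\,n\sqrt r,$$

where $c:=8c_2$. Its denominator has at most $n+1$ nonzero coefficients.

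*Proof.* Steps 2 and 3 ensure (A1) and (A2), so (9) and (S1) hold by Proposition 1.

To verify (S2), note that $g_0$ has no root in $\mathbb D$. By (5), (8), Lemma 1, and (14),

$$|s^kd|\le2^{-k/2}R^n2^h\,|\hat s^k\hat d|\le R^n\,2^{h+c_2\sqrt r-k/2}\,|g_0|\le\frac{R^n}{n}|g_0|\quad\text{on }\mathbb D.$$

With (13), this gives $|g-g_0|\le\frac12R^{2n}|g_0|=2^{-3/4}|g_0|$ on $\mathbb D$. Hence $g$ has no root in $\mathbb D$, and Problem 1 is solved.

By (12), both $ad$ and $g-g_0$ have degree at most $r+\mu+4mk+n\le2n+4mk$. Also, $\deg g_0\le n+4mk+c_2r^{3/2}$. Therefore

$$\ell\le2n+4mk+c_2r^{3/2}\le2n+4m+8m(h+\log n)+c_2(8m+r)\sqrt r.$$

The stated bound follows from $m\le n$ and $8m+r\le8n$. Finally, $a$ has at most $r+1+\mu\le n+1$ nonzero coefficients. ∎

**Remark 1.** The bound is unaffected by near pole-zero cancellations. They can make the solution $t$ of (11) large, but only its rounding error enters $g$. Accordingly, Theorem 1 does not bound the magnitude of the controller coefficients.

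**Remark 2.** Lemma 2 involves a finite search over lattice points. It can be replaced by coefficientwise rounding, which has error at most $J/2$. With $\kappa_J:=2J$, and $4r$ in place of $c_2\sqrt r$ in Step 1, the same proof then gives Theorem 1 with $32nr$ in place of $c\,n\sqrt r$.

### D. Optimality of the order

Two separate obstructions force a high order. The first is arithmetic and comes from the plant zeros.

**Lemma 3.** Let $N_p=z^m-\Lambda$ with positive integers $m$ and $\Lambda$. If an integer controller of order $\ell$ stabilizes the plant and $z^j$ divides $D_c$, where $j\ge0$, then

$$\Lambda^j\prod_{\zeta^m=\Lambda}|D_p(\zeta)|<(\Lambda+1)^{\ell+n}.$$

*Proof.* The polynomial $\chi$ is monic, with roots $z_1,\dots,z_{\ell+n}$ in the open unit disc. Hence

$$0<\prod_{\zeta^m=\Lambda}|\chi(\zeta)|=\prod_i|z_i^m-\Lambda|<(\Lambda+1)^{\ell+n}.$$

Write $D_c=z^jp$. Then $\chi(\zeta)=D_p(\zeta)\zeta^jp(\zeta)$ and $\prod_\zeta|\zeta|=\Lambda$. The number $\prod_\zeta p(\zeta)$ is the resultant of two integer monic polynomials, so it is an integer. It is nonzero by the display above, so its magnitude is at least one. ∎

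The second obstruction comes from the relative degree. The top coefficients of stable polynomials of low degree fill only a small volume.

**Lemma 4.** Let $r,K\ge1$, $0<\rho\le1$, and

$$X:=e^{-3}(r+1)^{3/2}\rho^{-(r+1)/2}. \tag{15}$$

Let $\mathcal G\subset\mathbb R^r$ consist of the vectors of coefficients of $w,\dots,w^r$ in the real polynomials $\prod_{i=1}^K(1-z_iw)$ with all $|z_i|\le\rho$. Then $\operatorname{vol}\mathcal G\le(K/X)^r$.

*Proof.* The power sums $p_j:=\sum_iz_i^j$ are real. Let $\mathcal P$ be the compact set of the vectors $(p_1,\dots,p_r)$. By Newton's identities, $\mathcal G$ is the image of $\mathcal P$ under a polynomial bijection of $\mathbb R^r$ whose Jacobian matrix is triangular with diagonal entries $-1/j$. Thus $\operatorname{vol}\mathcal G=\operatorname{vol}\mathcal P/r!$.

The harmonic function $1+2\sum_{j=1}^r(1-\frac j{r+1})\operatorname{Re}\xi^j$ equals the Fejér kernel on $|\xi|=1$, so it is nonnegative for $|\xi|\le1$. Summing it over the points $\xi=z_ie^{\mathrm i\varphi}/\rho$ gives

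$$T(\varphi):=K+2\sum_{j=1}^r\Big(1-\frac j{r+1}\Big)\rho^{-j}p_j\cos j\varphi\ge0.$$

Let $\varphi_l:=\pi(2l+1)/(2r+2)$ for $l=0,\dots,r$. The vectors $(\cos j\varphi_l)_{l}$ for $j=1,\dots,r$ are mutually orthogonal, have squared length $(r+1)/2$, and have zero coordinate sum. Consequently, $(T(\varphi_l))_l$ lies in the simplex of nonnegative vectors with sum $K(r+1)$, whose $r$-dimensional volume is $\sqrt{r+1}\,K^r(r+1)^r/r!$. Moreover, the affine map $(p_j)_j\mapsto(T(\varphi_l))_l$ multiplies $r$-dimensional volumes by

$$(2r+2)^{r/2}\,\frac{r!}{(r+1)^r}\,\rho^{-r(r+1)/2}.$$

It follows that

$$\operatorname{vol}\mathcal G\le\frac{\sqrt{r+1}\;K^r(r+1)^{2r}\rho^{r(r+1)/2}}{(r!)^3\,(2r+2)^{r/2}}.$$

The inequalities $r!\ge((r+1)/e)^r$ and $r+1\le2^r$ complete the proof. ∎

**Theorem 2.** Let $n\ge1$, $0\le m\le n$, and $r=n-m$.

(a) Let $r\ge1$ and $0<\rho\le1$. For every $N_p$ of degree $m$, there is a plant (1) with this numerator and with $D_p$ of height $1$ for which every integer controller that places the closed-loop poles in $|z|\le\rho$ satisfies
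$$\ell+n\ge e^{-3}(r+1)^{3/2}\rho^{-(r+1)/2}.$$

(b) Let $m\ge1$ and $H\ge1$. There is a plant (1) with $N_p=z^m-1$ and with $D_p$ of height at most $H$ for which every stabilizing integer controller satisfies
$$\ell+n>m\log(H\sqrt n/6).$$

(c) For $h\ge0$, the plant $(z^n-1)/(z^n+2^h)$ has entropy $h$, and every stabilizing integer controller satisfies $\ell+n>nh$.

*Proof.* (a) Let $K$ be the largest integer strictly less than the number $X$ in (15). We may assume $K\ge1$. Identify $\mathbb R^r$ with the polynomials having constant term $1$, taken modulo $w^{r+1}$, and let $Q:=[0,1)^r$.

Multiplication by $a\in\mathbb Z^r$ is an affine map with a unit triangular matrix, so it preserves volume. The sets $aQ$ for $a\in\mathbb Z^r$ are pairwise disjoint. Indeed, suppose that $ad\equiv a'd'$ with $d,d'\in Q$, and that the two pairs agree below degree $j\le r$. Then $a_j+d_j=a_j'+d_j'$, which forces $a_j=a_j'$ and $d_j=d_j'$.

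Hence the set $\mathcal E:=\{d\in Q: ad\in\mathcal G\text{ for some }a\in\mathbb Z^r\}$ satisfies

$$\operatorname{vol}\mathcal E\le\sum_a\operatorname{vol}(aQ\cap\mathcal G)\le\operatorname{vol}\mathcal G<1.$$

The monic polynomials sharing a root with $N_p$ form a null set. We can thus choose $D_p=z^n+d_1z^{n-1}+\dots+d_n$ coprime to $N_p$, with all $d_j\in[0,1)$ and $(d_1,\dots,d_r)\notin\mathcal E$.

Suppose that an integer controller with $\ell+n\le K$ places the closed-loop poles in $|z|\le\rho$. Put $a:=w^\ell D_c(1/w)$ and $g:=w^{\ell+n}\chi(1/w)$. Since $\deg(N_pN_c)\le\ell+n-r-1$, we have $ad\equiv g\pmod{w^{r+1}}$. Padding the roots of $\chi$ with zeros shows that $g$ represents a point of $\mathcal G$, which contradicts the choice of $D_p$. Therefore $\ell+n\ge K+1\ge X$.

(b) Let $D_p=z^n+\sum_{j<n}x_jz^j$ with $x$ uniformly distributed on $[-H,H]^n$, and fix $\zeta$ with $\zeta^m=1$. One of the vectors $(\operatorname{Re}\zeta^j)_{j<n}$ and $(\operatorname{Im}\zeta^j)_{j<n}$ has length at least $\sqrt{n/2}$. By Fact 2, the corresponding real or imaginary part of $D_p(\zeta)$ has density at most $1/(H\sqrt n)$. With $A:=H\sqrt n/2$, it follows that $\Pr(|D_p(\zeta)|<Ae^{-\tau})\le e^{-\tau}$ for $\tau\ge0$. Integration over $\tau$ gives

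$$\mathbb E\ln|D_p(\zeta)|\ge\ln A-1.$$

Summing over $\zeta$, we find an $x$ with $\prod_\zeta|D_p(\zeta)|\ge(A/e)^m\ge(H\sqrt n/6)^m$. This $D_p$ is coprime to $z^m-1$, and Lemma 3 with $\Lambda=1$ and $j=0$ gives the claim.

(c) All $n$ poles have modulus $2^{h/n}$, and $\prod_{\zeta^n=1}|D_p(\zeta)|=(1+2^h)^n$. Apply Lemma 3 as in (b). ∎

Let $\ell^\star(n,H)$ be the least integer such that every plant (1) of order $n$ with $D_p$ of height at most $H$ is stabilized by an integer controller of at most that order. Let $\ell^\star_r(n,H)$ be the same quantity for the plants of relative degree $r$.

**Corollary 1.** Uniformly in $n\ge1$ and $H\ge1$,

$$\ell^\star(n,H)=\Theta\big(n^{3/2}+n\log H\big).$$

If $r\le\min\{n/2,\log^2(nH)\}$, then $\ell_r^\star(n,H)=\Theta(n\log(2nH))$.

*Proof.* The upper bounds follow from Theorem 1 and (7). Theorem 2(a) with $m=0$ and $\rho=1$, together with Theorem 2(b) with $m=n$, gives

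$$\ell^\star(n,H)\ge n\max\{e^{-3}\sqrt n-1,\ \log H-4\}.$$

For $r\le n/2$, Theorem 2(b) gives $\ell_r^\star(n,H)>m\log(H\sqrt n/6)-n$ with $m\ge n/2$. These inequalities prove both lower bounds once $nH$ exceeds an absolute constant. For smaller $nH$, it suffices that both quantities are at least one. This holds because the only integer controller of order zero is $C=0$, which does not stabilize $z^m/(z^n-1)$. ∎

**Remark 3.** The pole radius in Theorem 1 is also of the right size. Take $m=0$ and $\rho=2^{-\tau/n}$ with $\tau\ge0$ in Theorem 2(a). Then some plant with $D_p$ of height $1$ needs $\ell+n\ge e^{-3}n^{3/2}2^{\tau/2}$. Order $O(n^{3/2})$ for all such plants is thus possible only if $\tau=O(1)$.

**Remark 4.** The lower bounds are not caused by strict properness. Suppose that $N_p(0)\ne0$ and that a proper controller $C$, with an integer monic denominator of degree $\ell$, stabilizes $P(z)/z$. Then $C(z)/z$ is an integer controller of order $\ell+1$ for $P$, with the same polynomial (2).

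### E. Comparison and numerical example

For an integer $\Lambda\ge2$, consider the plant

$$P(z)=\frac{z^n-\Lambda}{z^n-\Lambda+3\Lambda^2}, \tag{16}$$

whose denominator has height $H=2^h=3\Lambda^2-\Lambda$. Theorem 1 gives a controller of order at most $6n+8n\log(nH)$.

Algorithm 1 of [1] returns a denominator $z^{\ell-n}p(z)$ with $\deg p=n$, however its free parameters are chosen. This form is costly for (16).

**Proposition 3.** If an integer controller of order $\ell\ge n$ stabilizes (16) and $z^{\ell-n}$ divides $D_c$, then $\ell>n(\Lambda-1)$. In particular, $\ell=\Omega(n\sqrt H)$.

*Proof.* Lemma 3 with $j=\ell-n$ gives $\Lambda^{\ell-n}(3\Lambda^2)^n<(\Lambda+1)^{\ell+n}$. Hence $3^n<(1+1/\Lambda)^{\ell+n}<3^{(\ell+n)/\Lambda}$. ∎

For $n=1$ and $\Lambda=100$, the plant is $(z-100)/(z+29900)$, and the algorithm of [1] needs order at least $100$. Here the framework of Section III-A can be applied by hand, with simpler choices than those of Algorithm 1.

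We have $d=1+29900w$ and $v=1-100w$. Take $g_0=1$, $L=1$, $s=0.01$, and $k=2$. Then (11) gives $t=-2990000/3$, so $a=1-996667w^3$. The polynomial $g$ of (12) is congruent to $1-0.01w$ modulo $wv$. Using the latter in (10) and cancelling a common factor $z$, we obtain the third-order controller

$$C(z)=\frac{29900.01z^2+2990001z+298003433}{z^3-996667},$$

for which $\chi(z)=z^3(z-0.01)$ exactly.

## IV. Application to Multivariable Plants

Consider a real plant with any number of inputs and outputs,

$$x(t+1)=A_px(t)+B_pu(t),\qquad y(t)=C_px(t)+J_pu(t), \tag{17}$$

where $x(t)\in\mathbb R^n$. Its entropy $h$ is defined by (3) with the eigenvalues of $A_p$. We seek a controller

$$\xi(t+1)=F\xi(t)+Gy(t),\qquad u(t)=E\xi(t). \tag{18}$$

Following Brasch and Pearson [13], we reduce (17) to a single loop by a preliminary static feedback. Theorem 1 suits this reduction because it is insensitive to the zeros that the reduction creates. We use the following result.

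**Fact 3** (Davison and Wang [14]). If $(A_0,B_0,C_0)$ is controllable and observable, then $A_0+B_0KC_0$ has distinct eigenvalues for almost every real matrix $K$.

**Theorem 3.** If $(A_p,B_p)$ is stabilizable and $(C_p,A_p)$ is detectable, then there is a controller (18) of order $O(n^{3/2}+nh)$, with integer matrices $F$ and $E$ and a real matrix $G$, for which the closed-loop state matrix is Schur stable.

*Proof.* We may assume that $A_p$ is not Schur stable, since otherwise $u=0$ suffices. Keep a set of inputs whose columns form a basis of the range of $B_p$, and set the other inputs to zero. This preserves stabilizability and leaves at most $n$ inputs.

Insert a delay $u(t+1)=\bar u(t)$. The system from $\bar u$ to $y$ is then strictly proper, with matrices

$$\begin{bmatrix}A_p&B_p\\0&0\end{bmatrix},\qquad\begin{bmatrix}0\\I\end{bmatrix},\qquad\begin{bmatrix}C_p&J_p\end{bmatrix}.$$

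By the Popov–Belevitch–Hautus (PBH) test, it is stabilizable and detectable. It therefore suffices to stabilize its controllable and observable part $(A_0,B_0,C_0)$, which has order $1\le n_0\le2n$ and entropy $h$.

By Fact 3 and the continuity of eigenvalues, there is a small $K$ such that $A_K:=A_0+B_0KC_0$ has distinct eigenvalues and entropy at most $h+1$. The triple $(A_K,B_0,C_0)$ is still controllable and observable. For each of the $n_0$ eigenvalues, the real vectors $\beta$ for which its left eigenvector annihilates $B_0\beta$ thus form a proper subspace. Finitely many proper subspaces do not cover the integer lattice. By the PBH test, $(A_K,B_0\beta)$ is therefore controllable for some integer vector $\beta$. Likewise, $(\gamma^\top C_0,A_K)$ is observable for some real vector $\gamma$.

Consequently, $\gamma^\top C_0(zI-A_K)^{-1}B_0\beta$ is a plant (1) with $D_p=\det(zI-A_K)$. Theorem 1 gives a stabilizing integer controller for it of order $\ell=O(n^{3/2}+nh)$. Let $(F_0,G_0,E_0)$ be its realization of order $\ell$ in observable canonical form, so that $F_0$ and $E_0$ are integer matrices. The feedback

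$$\eta(t+1)=F_0\eta(t)+G_0\gamma^\top y(t),\qquad\bar u(t)=Ky(t)+\beta E_0\eta(t)$$

stabilizes $(A_0,B_0,C_0)$, since the characteristic polynomial of this loop is (2).

Finally, regard the delay as a part of the controller. With $\xi$ formed by stacking $u$ and $\eta$, we obtain (18) with

$$F=\begin{bmatrix}0&\beta E_0\\0&F_0\end{bmatrix},\qquad G=\begin{bmatrix}K\\G_0\gamma^\top\end{bmatrix},\qquad E=\begin{bmatrix}I&0\end{bmatrix},$$

where zero rows are added to $E$ for the discarded inputs. The order is at most $n+\ell$. ∎

## V. Conclusion

For SISO plants of order $n$ whose denominator has height at most $H$, requiring integer coefficients raises the worst-case order of a stabilizing controller from at most $n$ to $\Theta(n^{3/2}+n\log H)$. The first term is forced by a volume obstruction at high relative degree, and the second by the integrality of a resultant. The upper bound on the order carries over to stabilizable and detectable multivariable plants. We have not determined whether $n\sqrt r$ in (4) can be replaced by $r^{3/2}$ at intermediate relative degrees, and we have not addressed the size of the controller coefficients or closed-loop robustness.

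## References

[1] J. Lee, D. Lee, and J. Kim, "Stabilization by controllers having integer coefficients," arXiv:2505.00481, 2025.

[2] K. Kogiso and T. Fujita, "Cyber-security enhancement of networked control systems using homomorphic encryption," in *Proc. IEEE Conf. Decision Control*, 2015, pp. 6836–6843.

[3] J. H. Cheon, K. Han, H. Kim, J. Kim, and H. Shim, "Need for controllers having integer coefficients in homomorphically encrypted dynamic system," in *Proc. IEEE Conf. Decision Control*, 2018.

[4] C. Murguia, F. Farokhi, and I. Shames, "Secure and private implementation of dynamic controllers using semihomomorphic encryption," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[5] J. Kim, H. Shim, and K. Han, "Dynamic controller that operates over homomorphically encrypted data for infinite time horizon," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[6] N. Schlüter and M. Schulze Darup, "On the stability of linear dynamic controllers with integer coefficients," *IEEE Trans. Autom. Control*, vol. 67, pp. 5610–5613, 2022.

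[7] M. S. Tavazoei, "Nonminimality of the realizations and possessing state matrices with integer elements in linear discrete-time controllers," *IEEE Trans. Autom. Control*, vol. 68, pp. 3698–3703, 2023.

[8] M. S. Tavazoei, "Pisot-number-based discrete-time controllers with integer state matrices to ensure monotonic closed-loop step responses," *IEEE Trans. Autom. Control*, vol. 68, pp. 8238–8243, 2023.

[9] D. Song, Y. Jang, J. Lee, and J. Kim, "Taking advantage of rational canonical form for faster Ring-LWE based encrypted controller with recursive multiplication," arXiv:2512.24658.

[10] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, pp. 679–706, 1985.

[11] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, vol. 7, pp. 151–160, 1986.

[12] K. Ball, "Cube slicing in $\mathbb R^n$," *Proc. Amer. Math. Soc.*, vol. 97, pp. 465–473, 1986.

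[13] F. M. Brasch and J. B. Pearson, "Pole placement using dynamic compensators," *IEEE Trans. Autom. Control*, vol. 15, pp. 34–43, 1970.

[14] E. J. Davison and S. H. Wang, "Properties of linear time-invariant multivariable systems subject to arbitrary output and state feedback," *IEEE Trans. Autom. Control*, vol. 18, pp. 24–32, 1973.
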